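# The Exact Delay Weight That Makes Energy-Delay Power Control Tractable

Claude

*Autonomous unpublished manuscript*

*Abstract*—Zappone, Sanguinetti, and Debbah proposed to allocate power by minimizing the energy per bit of a network plus a weighted delay. They observed that the problem is non-convex and sought Karush-Kuhn-Tucker (KKT) points. This work determines when more can be achieved, for links sharing an arrival rate, a positive throughput floor, and a smooth efficiency function with a mild concavity property. For the average delay, an explicit critical ratio $r^\star$ between the delay weight and the power budget is found. From $r^\star$ upwards, the problem is convex in the log-powers. For every fixed ratio below $r^\star$, it is NP-hard to approximate within some constant factor, and finding even a high-accuracy KKT point is CLS-hard. If P $\neq$ NP and a non-degeneracy condition holds, the best polynomial-time approximation factor at a small relative distance $\Delta$ below $r^\star$ is $1+\Theta(\Delta^3)$ with quality-of-service constraints and $1+\Theta(\Delta^4)$ without them. For the maximum delay, tractability is shown not to depend on the weight at all.

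## I. INTRODUCTION

Wireless networks are expected to deliver data with little energy and little delay. The two goals were combined in [1], where a central controller minimizes the inverse of the global energy efficiency plus $\rho$ times the average, or the maximum, queueing delay. Since these costs are not convex in the powers, [1] applies maximum block improvement (MBI). For the average delay, its limit points are shown there to be KKT points.

This leaves two questions. Can first-order optimality be upgraded to global optimality? If not, can a KKT point at least be computed to high accuracy in polynomial time? It is shown here that both answers change at the same value of $\rho$.

### A. Literature review

Energy efficiency in interference networks is usually optimized either by sequential fractional programming, which yields KKT points [2], [3], or by global methods of exponential worst-case complexity [3], [4].

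Convexity in the log-powers is the classical source of tractability [5]. The sums of per-link functions that enjoy it are characterized in [6], and they include the completion times studied in [7]. The costs of [1] are not such sums, because their energy term is a ratio of network-wide quantities.

On the negative side, sum-rate maximization is NP-hard [8]. The argument relies on switching links off, which a delay term forbids, and it does not address KKT points. The natural complexity class for KKT points is CLS $=$ PPAD $\cap$ PLS, whose complete problems are believed to be intractable. Finding a KKT point of a box-constrained quadratic program is one of them [9].

### B. Contributions and outline

Under the assumptions of Section II, the following results are obtained.

- The critical ratio $r^\star$ is given by a one-dimensional formula. At or above it, the average-delay problem is convex in the log-powers for all channel coefficients, so every KKT point is a global minimizer.
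- At every fixed ratio below $r^\star$, there is no polynomial-time approximation scheme unless P $=$ NP. Finding an $\varepsilon$-KKT point, with $\varepsilon$ given in binary, is CLS-hard. Both statements also hold for the maximum delay, with any weight, whenever $r^\star>0$.
- For non-degenerate thresholds, an algorithm and a matching hardness result give the order of the best approximation error near $r^\star$.

The convexity proof uses the quadratic transform of [10]. The reductions start from [9] and [11], and they use the familiar representation of a box variable by a pair $(z,1-z)$. The main new tool is a maximum principle, which confines *all* KKT points of certain networks to a small neighborhood of full power.

Section II gives the model. Sections III, IV, and V treat weights above, below, and near the threshold. Section VI specializes the results to the efficiency functions of [1], and Section VII concludes.

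## II. SYSTEM MODEL

As in [1], there are $K$ links, with signal to interference plus noise ratios (SINRs)

$$\gamma_k=\frac{\alpha_kp_k}{\sigma_k^2+\phi_kp_k+\sum_{j\ne k}\beta_{k,j}p_j},\tag{1}$$

where $\alpha_k,\sigma_k^2>0$ and $\phi_k,\beta_{k,j}\ge0$. The links share an efficiency function $S$, an arrival rate $\lambda$, and a throughput floor $\theta$. These are fixed, with $\lambda,\theta$ rational, $0\le\lambda\le\theta$, and $0<\theta<\sup S$. Let

$$\gamma_\theta=S^{-1}(\theta),\qquad s(\gamma)=S(\gamma)-\lambda,\qquad E(\gamma)=1+\frac{\gamma S''(\gamma)}{S'(\gamma)}.$$

The following properties are assumed throughout.

1) $S$ is continuous with $S(0)=0$. On $(0,\infty)$ it is of class $C^4$, with $S'>0$.
2) $\bar E=\sup_{\gamma\ge\gamma_\theta}E(\gamma)<1$. In particular, $S$ is concave on $[\gamma_\theta,\infty)$.
3) $S,S',S''$ can be evaluated in time polynomial in the length of the argument and in the number of correct bits.

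Both $1-e^{-\delta\gamma}$ and $\ln(1+\gamma)$ have these properties.

### A. Metrics

Let $\bar P=\frac1K\sum_k(p_k+P_{C,k})$ and $\bar S=\frac1K\sum_kS(\gamma_k)$, where $P_{C,k}\ge0$ is the static power. Up to a constant factor, the costs (26) and (27) of [1] are

$$c_{\rm sum}=\frac1K\sum_k\frac{\rho}{s(\gamma_k)}+\frac{\bar P}{\bar S},\qquad c_{\min}=\frac{\rho}{\min_ks(\gamma_k)}+\frac{\bar P}{\bar S}.\tag{2}$$

### B. Problem formulation

With $c$ denoting either cost, the problem is

$$\min_{\mathbf p}\ c(\mathbf p)\quad\text{subject to}\quad 0\le p_k\le P_{\max,k},\quad S(\gamma_k)\ge\theta,\quad S(\gamma_k)>\lambda\quad\forall k.\tag{3}$$

For $\theta>\lambda$, this is problem (28) of [1], which has quality-of-service (QoS) constraints. For $\theta=\lambda$, it is the relaxed problem (29) of [1], on the domain where the delays are defined.

Let $P_{\rm tot}=\frac1K\sum_k(P_{\max,k}+P_{C,k})$. Fix a rational $r\ge0$, with $r>0$ if $\theta=\lambda$. The class $\mathcal N(r)$ consists of the networks with

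$$\rho\ge r\,P_{\rm tot}.$$

By changing the unit of power, we take $P_{\rm tot}=1$. In computational statements the data are rational. The input also includes a feasible $\mathbf p^0$ and a positive rational lower bound on $\min_kS(\gamma_k(\mathbf p^0))-\theta$, so feasibility plays no part in the hardness results.

*Definition 1:* For fixed vectors $\boldsymbol\nu,\boldsymbol\xi\ge0$, let

$$\mathcal L=\sum_k\frac{\rho\nu_k}{s(\gamma_k)}+\frac{\bar P}{\bar S}-\sum_k\xi_kS(\gamma_k).$$

A feasible $\mathbf p$ is an *$\varepsilon$-KKT point* if $\boldsymbol\nu,\boldsymbol\xi$ can be chosen so that the following hold.

- $\partial\mathcal L/\partial p_k\le\varepsilon$ for all $k$, and $\partial\mathcal L/\partial p_k\ge-\varepsilon$ whenever $p_k<P_{\max,k}$.
- $\xi_k=0$ unless $S(\gamma_k)\le\theta+\varepsilon$.
- For $c_{\rm sum}$, $\nu_k=1/K$. For $c_{\min}$, $\sum_k\nu_k=1$, and $\nu_k=0$ unless $S(\gamma_k)\le\min_jS(\gamma_j)+\varepsilon$.

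The case $\varepsilon=0$ gives the KKT points. Minimizers of (3) exist, and they are KKT points because the constraints are equivalent to linear ones.

## III. CONVEXITY ABOVE THE CRITICAL WEIGHT

### A. The critical weight

On the set $\mathcal E=\{\gamma>\gamma_\theta:E(\gamma)>0\}$, define

$$V(\gamma)=\frac{2\gamma S'(\gamma)}{E(\gamma)s(\gamma)^3}-\frac1{s(\gamma)^2},\qquad V^\star=\inf_{\mathcal E}V,\qquad r^\star=\frac1{\theta^2V^\star}.\tag{4}$$

By convention, $r^\star=0$ if $\mathcal E$ is empty, and $r^\star=\infty$ if $V^\star\le0$. For $\mu\ge0$ and $x>\ln\gamma_\theta$, let

$$h_\mu(x)=\frac{\rho}{s(e^x)}-\mu S(e^x).$$

*Lemma 1:* Each $h_\mu$ is non-increasing. If $\rho\ge r^\star$, it is convex for all $\mu\le\theta^{-2}$. If $\rho<r^\star$, then $h_{\theta^{-2}}''$ is negative somewhere.

*Proof:* With $\gamma=e^x$, we have $h_\mu'=-w$ and $h_\mu''=-w\kappa$, where

$$w(\gamma,\mu)=\gamma S'\Big(\mu+\frac\rho{s^2}\Big),\qquad \kappa(\gamma,\mu)=\frac{\partial\ln w}{\partial\ln\gamma}=E-\frac{2\rho\gamma S'}{s(\rho+\mu s^2)}.\tag{5}$$

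(If $\rho=\mu=0$, then $h_\mu=0$.) Thus $h_\mu''\ge0$ outside $\mathcal E$. On $\mathcal E$,

$$h_\mu''=\gamma S'E\,(\rho V-\mu),\tag{6}$$

and the claims follow from (4). ∎

### B. Global optimality

*Proposition 1:* Suppose that $c=c_{\rm sum}$ and $r\ge r^\star$, or that $c=c_{\min}$ and $r^\star=0$. Then, on $\mathcal N(r)$, problem (3) is convex in $\mathbf q=\ln\mathbf p$. Every KKT point is a global minimizer, and a $(1+\varepsilon)$-approximation can be found in time polynomial in the input length and $\ln(1/\varepsilon)$.

*Proof:* Each $\ln\gamma_k$ is concave in $\mathbf q$, so the feasible set is convex. The quadratic transform [10] gives

$$\bar P/\bar S=\max_{\mu\ge0}\big\{2\sqrt{\mu\bar P}-\mu\bar S\big\}.$$

The maximum is attained at $\mu(\mathbf p)=\bar P/\bar S^2$, which is at most $\theta^{-2}$ on the feasible set. Therefore

$$c_{\rm sum}=\max_{0\le\mu\le\theta^{-2}}\Big\{2\sqrt{\mu\bar P}+\frac1K\sum_kh_\mu(\ln\gamma_k)\Big\}.\tag{7}$$

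The function $\sqrt{\bar P}$ is log-convex in $\mathbf q$, hence convex. By Lemma 1, each $h_\mu(\ln\gamma_k)$ is convex. So (7) is a maximum of convex functions.

If $r^\star=0$, the same argument with $\rho=0$ shows that $\bar P/\bar S$ is convex. Then so is $c_{\min}=\max_kh_0(\ln\gamma_k)+\bar P/\bar S$. In both cases, convexity makes the KKT conditions sufficient.

For the running time, add the constraints $s(\gamma_k)\ge\rho/(2Kc(\mathbf p^0))$, which remove no minimizer. In the variables $\mathbf q$, the resulting convex set lies in a box of polynomial side. It also contains a known ball of radius $2^{-\rm poly}$ near $\ln\mathbf p^0$. On this set, $c$, $1/c$, and the Lipschitz constant of $c$ are at most $2^{\rm poly}$. The ellipsoid method [12, Ch. 4] therefore applies. ∎

*Remark 1:* When $\theta=\lambda$ and $r\ge r^\star$, the KKT guarantee for MBI in [1, Proposition 3] thus becomes a guarantee of global optimality.

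## IV. HARDNESS BELOW THE CRITICAL WEIGHT

Every case left out by Proposition 1 is hard.

*Proposition 2:* Suppose that $c=c_{\rm sum}$ and $r<r^\star$, or that $c=c_{\min}$ and $r^\star>0$. Then, on $\mathcal N(r)$:

(a) finding an $\varepsilon$-KKT point of (3), with $\varepsilon>0$ given in binary, is CLS-hard;

(b) for some $\epsilon>0$ depending only on $S,\lambda,\theta,r$, approximating (3) within a factor $1+\epsilon$ is NP-hard.

Both claims hold even if $\rho=rP_{\rm tot}$, $\phi_k=0$, $\beta_{k,j}=\beta_{j,k}$, the noise and static powers are common to all links, and full power is feasible.

### A. The hard networks

The networks below have $\rho=r$. In this section and in the Appendices, the functions $h_\mu,w,\kappa$ are evaluated with weight $r$ for $c_{\rm sum}$ and with weight $0$ for $c_{\min}$. Lemma 1 and (5) give

$$\bar\kappa=\sup_{\gamma>\gamma_\theta}\kappa(\gamma,\theta^{-2})\in(0,\bar E].$$

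Since $\kappa$ is non-decreasing in $\mu$, we have $\kappa(\gamma,\mu)\le\bar\kappa$ for all $0<\mu\le\theta^{-2}$. Put

$$\bar a=\frac{1-\bar\kappa}{1+\bar\kappa},\qquad b=\bar a^{3/4}.$$

Fix a compact interval $\Gamma\subset(\gamma_\theta,\infty)$. Unless stated otherwise, constants depend only on $S,\lambda,\theta,\Gamma$, and an upper bound on $r$. This includes those hidden in $O$, $\Omega$, and $\Theta$. In particular, they are uniform as $\bar\kappa\to0$. Let $\epsilon_0>0$ be a sufficiently small constant.

A *design* consists of an integer $M\ge2$ and two rationals $\gamma_{\rm a}\in\Gamma$ and $\gamma_{\rm p}\in(\gamma_\theta,(\gamma_\theta+\min\Gamma)/2]$. It determines

$$S_0=\frac{S(\gamma_{\rm a})+(M-1)S(\gamma_{\rm p})}{M},\qquad\mu_0=S_0^{-2},$$

$$w_0=w(\gamma_{\rm a},\mu_0),\qquad\kappa_0=\kappa(\gamma_{\rm a},\mu_0),\qquad a=\frac{1-\kappa_0}{1+\kappa_0}.$$

The design is *admissible* if

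$$1/M\le\epsilon_0\kappa_0\qquad\text{and}\qquad a\le\bar a^{4/5}.\tag{8}$$

In that case $0<\kappa_0\le\bar\kappa$, $1-b\ge\kappa_0/2$, and $b-a=\Omega(\kappa_0)$. Both $a$ and $w_0$ are $\Theta(1)$.

Take an admissible design and a rational number $\Pi=(1+\tau_0)S_0w_0$ with $0<\tau_0\le1$. Take also a symmetric, non-negative, rational $2n\times2n$ matrix $\mathbf W$, with zero diagonal and row sums $b_j\le b$. The associated network has $K=2nM$ links of two kinds.

- There are $2n$ *active* links, with $P_{\max,j}=\Pi(1-b_j)$. Writing $t_j=p_j/P_{\max,j}$, their SINRs are
$$\gamma_j=\gamma_{\rm a}\frac{t_j}{N_j},\qquad N_j=1-b_j+\sum_kW_{jk}t_k.\tag{9}$$
This is (1) with $\alpha_j=\gamma_{\rm a}/P_{\max,j}^2$, $\sigma_j^2=1/\Pi$, and $\beta_{j,k}=W_{jk}/(P_{\max,j}P_{\max,k})$.
- The other links are isolated *padding* links with the same noise power. Their maximum power is a small rational constant $\Pi'$, and their SINRs are $\gamma_{\rm p}p_k/\Pi'$.

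The common static power is chosen so that $P_{\rm tot}=1$. It is at least $1/2$, because $\Pi=O(1)$ while $1/M$ and $\Pi'$ are small. Full power meets the floor $\theta$ strictly, so the network belongs to $\mathcal N(r)$. Let $\mathbf y=\mathbf1-\mathbf t$ and $Y=\|\mathbf y\|_\infty$.

*Lemma 2:* At every $\varepsilon$-KKT point with $K\varepsilon\le\epsilon_0\tau_0$, the padding links use full power, and $Y\le C_0\tau_0$, where $C_0=5/(1-\bar E)$.

*Proof:* See Appendix A. ∎

### B. The two reductions

Group the active links into pairs $(i+,i-)$, $i=1,\dots,n$, and let $\mathbf J$ be the permutation matrix that swaps the links of each pair. For $\mathbf W=a\mathbf J$, the second-order expansion of the cost at full power depends only on the sums $y_{i+}+y_{i-}$. Each pair then has a nearly flat segment, whose ends are set by the two power limits. A small perturbation of $\mathbf W$ places a prescribed quadratic function on the product of these segments.

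*Lemma 3:* If an admissible design exists, then claim (a) holds.

*Proof:* See Appendix B. ∎

*Lemma 4:* There are constants $\eta_0,C_1>0$ with the following property. Let $0<\eta\le\eta_0$ and $0<\ell\le\eta^2$. Suppose that an admissible design satisfies

$$1/M\le\eta^2\kappa_0,\qquad|\kappa(\gamma_{\rm a}e^x,\mu_0)-\kappa_0|\le\eta^2\kappa_0\quad\text{for }|x|\le\ell.\tag{10}$$

Then it is NP-hard to approximate (3) within the factor $1+C_1\eta\kappa_0\ell^2s(\gamma_{\rm p})/M$.

*Proof:* See Appendix C. ∎

*Proof of Proposition 2:* Choose a rational $\gamma_{\rm a}>\gamma_\theta$ such that $\kappa'=\kappa(\gamma_{\rm a},\theta^{-2})$ is positive and $(1-\kappa')/(1+\kappa')<\bar a^{4/5}$. Let $\Gamma=\{\gamma_{\rm a}\}$ and $\eta=\eta_0$. As $\gamma_{\rm p}\downarrow\gamma_\theta$ and $M\to\infty$, we have $\kappa_0\to\kappa'$. Hence (8) and the first condition in (10) can be met. The second holds for small $\ell$ by continuity. Lemmas 3 and 4 now apply. ∎

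## V. APPROXIMATION NEAR THE CRITICAL WEIGHT

Call the threshold *non-degenerate* if $0<V^\star<\infty$, the infimum is attained at some $\gamma^\star\in\mathcal E$ with $V''(\gamma^\star)>0$, and $V$ is bounded away from $V^\star$ outside each neighborhood of $\gamma^\star$.

*Proposition 3:* Let $c=c_{\rm sum}$, and let the threshold be non-degenerate. Put $m=3$ if $\theta>\lambda$, and $m=4$ if $\theta=\lambda$. There are $\Delta_0,C_-,C_+>0$, depending only on $S,\lambda,\theta$, such that for each rational $r=(1-\Delta)r^\star$ with $0<\Delta\le\Delta_0$:

(a) problem (3) can be approximated on $\mathcal N(r)$ within $1+C_+\Delta^m$ in polynomial time;

(b) approximating it within $1+C_-\Delta^m$ is NP-hard.

*Proof of (a):* We build two convex minorants of $c$, one of which is accurate at any given point.

For the first, choose a rational $\mu_c$ with $1-2\Delta\le\theta^2\mu_c\le1-\Delta$. Let $c_1$ be (7) with the maximum restricted to $\mu\le\mu_c$. Since $\mu_c\le\rho V^\star$, (6) shows that $c_1$ is convex in $\mathbf q$. Moreover $c_1\le c$, with equality whenever $\mu(\mathbf p)\le\mu_c$.

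For the second, take a rational $x_0$ within $\Delta$ of $\ln\gamma^\star$. For $\rho\ge r$ and $\mu\le\theta^{-2}$,

$$\rho V-\mu\ge r(V-V^\star)-\Delta/\theta^2.$$

By (6) and non-degeneracy, $h_\mu''(x)\ge C(x-x_0)^2-D$ on a fixed neighborhood of $\ln\gamma^\star$. Here $C>0$ is a constant and $D=\Theta(\Delta)$ is rational. Outside that neighborhood, $h_\mu''\ge0$ for small $\Delta$. Choose a rational $L$ with $96D/C\le L^2=O(\Delta)$, and set

$$\chi(x)=DL^2\varphi\Big(\frac{x-x_0}L\Big),\qquad\varphi(v)=\max\{1-v^2,0\}^3.$$

We have $\varphi''\le-3$ for $|v|\le1/4$, and $\varphi''\le5$ everywhere. Also, $C(x-x_0)^2\ge6D$ for $|x-x_0|\ge L/4$. Hence $h_\mu-\chi$ is convex. It is non-increasing because it equals $h_\mu$ for large $x$. By (7),

$$c_2=c-\frac1K\sum_k\chi(\ln\gamma_k)$$

is therefore convex in $\mathbf q$, and $c_2\le c$.

Suppose now that $\mu(\mathbf p)>\mu_c$. Then $\bar S\le\mu_c^{-1/2}=\theta+O(\Delta)$. All links have $S(\gamma_k)\ge\theta$, and those with $\chi(\ln\gamma_k)\neq0$ exceed $\theta$ by a constant. The latter thus form a fraction $O(\Delta)$ of the network. Since $\chi=O(\Delta^2)$, we get $c-c_2=O(\Delta^3)$. By Jensen's inequality $c\ge r/(\bar S-\lambda)$. This is $\Omega(1)$, and it is $\Omega(1/\Delta)$ if $\theta=\lambda$.

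It follows that $(1-O(\Delta^m))c\le\max\{c_1,c_2\}\le c$ on the whole feasible set. Minimizing $\max\{c_1,c_2\}$ as in Proposition 1, to relative accuracy $\Delta^m$, proves (a).

*Proof of (b):* Let $\Gamma\subset\mathcal E$ be a compact interval around $\gamma^\star$, and use $r^\star$ as the upper bound on $r$. On $\mathcal E$,

$$\kappa(\gamma,\mu)=\frac{Es^2}{r+\mu s^2}\Big[\frac\Delta{\theta^2}-r(V-V^\star)-(\theta^{-2}-\mu)\Big].\tag{11}$$

As $\Delta\to0$, the set where $\kappa(\cdot,\theta^{-2})>0$ shrinks to $\gamma^\star$. Thus $\bar\kappa=(1+o(1))C^\star\Delta$ for a constant $C^\star>0$.

Fix a small $\eta\le\eta_0$, and choose

$$|\gamma_{\rm a}-\gamma^\star|\le\Delta,\qquad S(\gamma_{\rm p})-\theta\in[\eta^2\Delta,2\eta^2\Delta],\qquad M=\Big\lceil\frac2{\eta^2C^\star\Delta}\Big\rceil,\qquad\ell=\eta^2\sqrt\Delta.$$

Then $\theta^{-2}-\mu_0=O(\eta^2\Delta)$, so $\kappa_0=(1+O(\eta^2)+o(1))C^\star\Delta$. For $|x|\le\ell$, we have $V(\gamma_{\rm a}e^x)-V^\star=O(\ell^2+\Delta^2)$. Hence (11) gives

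$$|\kappa(\gamma_{\rm a}e^x,\mu_0)-\kappa_0|=O(\ell^2+\ell\Delta+\Delta^2)=O(\eta^4\Delta)+o(\Delta).$$

Taking first $\eta$ and then $\Delta_0$ small enough, we obtain (8) and (10). Lemma 4 gives the factor $1+\Omega(\Delta^3s(\gamma_{\rm p}))$. Finally, $s(\gamma_{\rm p})\ge\theta-\lambda+\eta^2\Delta$. ∎

## VI. APPLICATION TO STANDARD EFFICIENCY FUNCTIONS

*Corollary 1:*

(a) For $S=1-e^{-\delta\gamma}$, we have $r^\star=0$ if $\theta\ge1-1/e$, and $0<r^\star\le4/(27\theta^2)$ otherwise.

(b) For $S=\ln(1+\gamma)$, we have $0<r^\star<\infty$ for every $\theta$.

(c) Assume $\lambda<1-1/e$ in case (a). In both cases there is $s^\star>0$, depending only on $S$ and $\lambda$, such that the threshold is non-degenerate whenever $\theta<\lambda+s^\star$. This covers the relaxed problem $\theta=\lambda$.

*Proof:* Rescaling $\gamma$, take $\delta=1$. Write $V=(2A-s)/s^3$, where $A=\gamma S'/E$.

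In case (a), $E=1-\gamma$, so $\mathcal E$ is empty exactly when $\theta\ge1-1/e$. For $\gamma<1$, we have $A=\gamma e^{-\gamma}/(1-\gamma)$. The inequalities $\gamma e^{-\gamma}\ge(1-\gamma/2)S$ and $s\le S\le\gamma$ give

$$V\ge\frac1{(1-\gamma)\gamma^2}\ge\frac{27}4.$$

Next, regard $A$ as a function of $S$. In case (a), $dA/dS=1+\gamma/(1-\gamma)^2$ with $\gamma=-\ln(1-S)$. In case (b), $A=e^S-1$. In both cases $A$ is a power series in $S$ with non-negative coefficients, and $dA/dS\ge1$. Hence $V=\sum_{i\ge0}a_is^{i-3}$, with all $a_i\ge0$ and $a_1\ge1$.

It follows that $d^2V/ds^2>0$. Also, $V\to\infty$ at both ends of the range of $s$, which is $(0,1-1/e-\lambda)$ in case (a) and $(0,\infty)$ in case (b). So $V$ has a unique minimizer $s^\star$, which is non-degenerate and has a positive value. This proves (b) and (c). ∎

*Remark 2:* The simulations behind [1, Table I] use the function in (a), with $\rho=1$ J/s, $P_C=10$ dBm, and $P_{\max}\le-10$ dBW. Thus $\rho/P_{\rm tot}>9$. The relaxed average-delay problem in that setting is convex in the log-powers for every common arrival rate $\lambda\ge0.13$.

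*Remark 3:* With $r=\lambda=0$, the hard networks have no delay term. Proposition 2 then applies to the inverse of the global energy efficiency with Shannon rates, under any fixed positive rate floor. This is the single-carrier problem of [2]. No floor, however high, makes its high-accuracy KKT points easy to find in the worst case, unless all of CLS is solvable in polynomial time.

## VII. CONCLUSIONS

Under the assumptions of Section II, the average-delay problem of [1] has two worst-case regimes, separated by the explicit ratio $r^\star$. At or above it, every KKT point is globally optimal. Below it, even high-accuracy KKT points are CLS-hard to find. At a non-degenerate threshold the loss in cost sets in slowly, as $\Delta^3$ or $\Delta^4$. A maximum-delay term gives no such benefit, whatever its weight.

The lower bounds concern arbitrary gain matrices, and the hard networks keep most links near the throughput floor. They do not exclude KKT algorithms that are polynomial in $1/\varepsilon$, or better guarantees for geometric or random channels.

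## APPENDIX A
## PROOF OF LEMMA 2

*Step 1: Global quantities.* Both $t_j$ and $N_j$ lie in $[1-Y,1]$, and $N_j\ge1-b\ge\kappa_0/2$. Thus $|t_j/N_j-1|\le2Y/\kappa_0$. Since $S$ is Lipschitz on $[\gamma_\theta,\infty)$, the active links contribute $O(Y/(M\kappa_0))=O(\epsilon_0Y)$ to $\bar S-S_0$. Hence $\bar P$, $\bar S$, and $\mu=\mu(\mathbf p)\le\theta^{-2}$ are all $\Theta(1)$.

Differentiation gives

$$K\frac{\partial\mathcal L}{\partial p_j}=\frac1{\bar S}-\sum_k\tilde w_k\frac{\partial\ln\gamma_k}{\partial p_j},\qquad\tilde w_k=\gamma_kS'(\gamma_k)\Big(\mu+\frac{K\rho\nu_k}{s(\gamma_k)^2}+K\xi_k\Big).$$

Here $\tilde w_k\ge w(\gamma_k,\mu)$. Equality holds if $S(\gamma_k)>S(\gamma_{\rm p})+\varepsilon$, and so whenever $\gamma_k$ is above or close to $\gamma_{\rm a}$.

For a padding link and small $\Pi'$,

$$K\,\partial\mathcal L/\partial p_k\le1/\theta-\mu\gamma_{\rm p}S'(\gamma_{\rm p})/\Pi'<-1\le-K\varepsilon.$$

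That link must therefore use full power. Consequently $|\bar P-1|+|\bar S-S_0|=O(\epsilon_0Y)$. Defining $\tau$ by $1+\tau=\Pi/(\bar S\,w(\gamma_{\rm a},\mu))$, we get

$$|\tau-\tau_0|+|\mu-\mu_0|=O(\epsilon_0Y).\tag{12}$$

*Step 2: An averaging identity.* For active links, put

$$\omega_j=\frac{\tilde w_j}{w(\gamma_{\rm a},\mu)},\qquad d_j=\frac{\omega_j}{t_jN_j}-1,\qquad R_j=-\frac K{w(\gamma_{\rm a},\mu)}\frac{\partial\mathcal L}{\partial t_j}.$$

By (9) and the symmetry of $\mathbf W$,

$$\begin{aligned}R_j&=\frac{\omega_j}{t_j}-\sum_kW_{jk}\frac{\omega_k}{N_k}-(1+\tau)(1-b_j)\\&=N_jd_j-\sum_kW_{jk}t_kd_k-\tau(1-b_j).\end{aligned}\tag{13}$$

For some $\varepsilon'=O(K\varepsilon)$, Definition 1 gives

$$R_j\ge-(1-b_j)\varepsilon'\ \text{ for all }j,\qquad R_j\le(1-b_j)\varepsilon'\ \text{ if }t_j<1.\tag{14}$$

Integrating $\kappa\le\bar\kappa$ between $\gamma_{\rm a}$ and $\gamma_j$, we also obtain

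$$\omega_j\ge(t_j/N_j)^{\bar\kappa}\ \text{ if }t_j\le N_j,\qquad\omega_j\le(t_j/N_j)^{\bar\kappa}\ \text{ if }t_j\ge N_j.\tag{15}$$

*Step 3: The maximum principle.* Assume $Y>0$. Let $t_*=1-Y$, which is positive by feasibility, and let $\hat d=\max\{d_j:t_j<1\}$. A link with $t_j=t_*$ has $t_j\le N_j\le1$, so (15) yields

$$\hat d\ge t_*^{\bar\kappa-1}-1\ge(1-\bar\kappa)Y.\tag{16}$$

A link with $t_k=1$ has $1-b+bt_*\le N_k\le1$. We use the inequality $1-b+bu\ge u^b$, together with $b\le\sqrt{\bar a}\le(2-\bar\kappa)/(2+\bar\kappa)$. With (15), they give

$$\begin{aligned}d_k&\le(1-b+bt_*)^{-1-\bar\kappa}-1=(1+\bar\kappa)b\int_{t_*}^1(1-b+bu)^{-2-\bar\kappa}\,du\\&\le(1+\bar\kappa)b\int_{t_*}^1u^{\bar\kappa-2}\,du=\frac b{\bar a}\big(t_*^{\bar\kappa-1}-1\big).\end{aligned}$$

Thus $d_k\le\Lambda\hat d$ for every active link, where $\Lambda=b/\bar a\ge1$. Note that $b\Lambda=\sqrt{\bar a}<1$.

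Now take $j$ with $t_j<1$ and $d_j=\hat d$, and let $\pi=1-(1-b_j)/N_j\in[0,b]$. Dividing (13) by $N_j$ and using (14), we find

$$\hat d\le\pi\Lambda\hat d+(1-\pi)(|\tau|+\varepsilon').$$

The ratio $(1-\pi)/(1-\pi\Lambda)$ is non-decreasing in $\pi$. Therefore

$$\hat d\le\frac{1-\bar a^{3/4}}{1-\bar a^{1/2}}\,(|\tau|+\varepsilon')\le2(|\tau|+\varepsilon').$$

Combining this with (12), (16), and $\varepsilon'\le\tau_0$ gives $(1-\bar E)Y\le4\tau_0+O(\epsilon_0Y)$. For small $\epsilon_0$, it follows that $Y\le C_0\tau_0$. By (12), we also have $|\tau-\tau_0|\le\tau_0/2$. ∎

## APPENDIX B
## PROOF OF LEMMA 3

The following problem is CLS-complete [9]. The input is a rational quadratic polynomial $Q$ and a tolerance $\varepsilon_Q>0$ in binary. The task is to find $\mathbf z\in[0,1]^n$ such that

$$z_i>0\Rightarrow\partial_iQ(\mathbf z)\le\varepsilon_Q,\qquad z_i<1\Rightarrow\partial_iQ(\mathbf z)\ge-\varepsilon_Q.\tag{17}$$

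Assume $n\ge2$, and put $\hat z_{i+}=z_i$ and $\hat z_{i-}=1-z_i$. Rewrite $Q$ in four steps:

1) Replace $z_i^2$ by $z_i-\hat z_{i+}\hat z_{i-}$.
2) Remove negative cross terms with $-z_iz_l=\hat z_{i+}\hat z_{l-}-z_i$.
3) Remove negative linear terms with $-z_i=\hat z_{i-}-1$.
4) Multiply each linear term $\hat z_{i\pm}$ by $\hat z_{l+}+\hat z_{l-}=1$, for some $l\ne i$.

Up to an additive constant, $Q=\frac12\hat{\mathbf z}^T\mathbf B\hat{\mathbf z}$. The matrix $\mathbf B$ is symmetric, has zero diagonal, and has non-negative entries between different pairs. After rescaling $Q$ and $\varepsilon_Q$, its absolute row sums are at most $1$. Observe that

$$\partial_iQ=(\mathbf B\hat{\mathbf z})_{i+}-(\mathbf B\hat{\mathbf z})_{i-}.$$

In this appendix the design is fixed, and constants may depend on it. For a small rational $\eta$, take

$$\mathbf W=\tilde a\mathbf J+\eta\mathbf B,\qquad|\tilde a-a|\le\eta^2,\qquad\tau_0\in[\eta^2,2\eta^2],\qquad\varepsilon=\eta^4/K.$$

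Then $\mathbf W\ge0$ and $b_j\le b$. By Property 3, suitable rationals $\tilde a$ and $\Pi$ can be computed in time polynomial in $\ln(1/\eta)$.

Consider any $\varepsilon$-KKT point. By Appendix A, $Y=O(\eta^2)$, $\tau=\Theta(\eta^2)$, and $\mu=\mu_0+O(\eta^2)$. Also, $\tilde w_j=w(\gamma_j,\mu)$ for every active link. Since $N_j=1-(\mathbf W\mathbf y)_j$, Taylor expansion gives

$$\omega_j=1+\kappa_0(\mathbf W\mathbf y-\mathbf y)_j+O(\eta^4).$$

Substituting in the definition of $d_j$ and in (13), we get, entrywise,

$$\mathbf d=(1+\kappa_0)(a\mathbf I+\mathbf W)\mathbf y+O(\eta^4),\qquad\mathbf R=(\mathbf I-\mathbf W)(\mathbf d-\tau\mathbf1)+O(\eta^4).\tag{18}$$

Let $u_i=y_{i+}+y_{i-}$ and $\zeta_i=(1-\kappa_0)u_i-\tau$. Since $(1+\kappa_0)a=1-\kappa_0$,

$$d_{i\pm}-\tau=\zeta_i+(1+\kappa_0)\eta(\mathbf B\mathbf y)_{i\pm}+O(\eta^4).\tag{19}$$

Hence $R_{i\pm}=(1-a)\zeta_i+O(\eta^3)$. The first inequality in (14) gives $\zeta_i\ge-O(\eta^3)$, so $u_i>0$. One link of the pair is then below full power, and the second inequality gives $\zeta_i\le O(\eta^3)$.

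Define $z_i=y_{i+}/u_i$. Since $\zeta_i=O(\eta^3)$, we have

$$\mathbf y=\frac\tau{1-\kappa_0}\hat{\mathbf z}+O(\eta^3),\qquad\mathbf d-\tau\mathbf1=O(\eta^3).$$

The second estimate allows $\mathbf W$ to be replaced by $a\mathbf J$ in the expression for $\mathbf R$ in (18). Using (19) and $(1+a)(1+\kappa_0)=2$, we conclude that

$$R_{i+}-R_{i-}=\frac{2\eta\tau}{1-\kappa_0}\,\partial_iQ(\mathbf z)+O(\eta^4).$$

If $z_i>0$, then $t_{i+}<1$, and (14) bounds the left side above by $O(\eta^4)$. Thus $\partial_iQ\le O(\eta)$. Symmetrically, $z_i<1$ gives $\partial_iQ\ge-O(\eta)$. Choosing $\eta$ to be a small constant multiple of $\min\{1,\varepsilon_Q\}$ yields (17). ∎

## APPENDIX C
## PROOF OF LEMMA 4

Let ${\rm mc}(G)$ be the largest fraction of the edges of $G$ that lie in a cut. There are absolute constants $f_0<f_1$ such that distinguishing ${\rm mc}(G)\le f_0$ from ${\rm mc}(G)\ge f_1$ is NP-hard on 3-regular multigraphs [11].

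Let $G$ have $n$ vertices, and let $\mathbf A$ be one third of its adjacency matrix. The form $\mathbf v^T\mathbf A\mathbf v$ is multilinear, so

$$\min_{\mathbf v\in[-1,1]^n}\mathbf v^T\mathbf A\mathbf v=n\big(1-2\,{\rm mc}(G)\big).\tag{20}$$

Independently of $G$, choose rationals $\tilde a\in[a,a+\eta^2\kappa_0]$ and $\eta'\in[\eta\kappa_0,2\eta\kappa_0]$, and choose $\Pi$ so that $\ell/4\le C_0\tau_0\le\ell/2$. Listing the links $i+$ first, set

$$\mathbf W=\begin{pmatrix}\eta'\mathbf A&\tilde a\mathbf I\\\tilde a\mathbf I&\eta'\mathbf A\end{pmatrix}.$$

For small $\eta$, its row sums equal $b_0=\tilde a+\eta'\le b$. The absolute row sums of $\mathbf W-\mathbf J$ are $O(\kappa_0)$.

*Step 1: Expansion of the cost.* By Lemma 2, it suffices to consider points with the padding links at full power and $Y\le C_0\tau_0$. At such points $x_j=\ln(t_j/N_j)$ satisfies $|x_j|\le2Y\le\ell$. For small $\eta$ they are all feasible, and the maximum delay is that of a padding link, hence constant.

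Linearizing $\bar P/\bar S$ at $(1,S_0)$ gives

$$c(\mathbf y)=c(\mathbf 0)+\frac{w_0}K\Big[\sum_jg(x_j)-(1+\tau_0)(1-b_0)\mathbf1^T\mathbf y\Big]+O\Big(\frac{Y^2}{M^2}\Big),$$

where $g(x)=[h_{\mu_0}(\ln\gamma_{\rm a}+x)-h_{\mu_0}(\ln\gamma_{\rm a})]/w_0$. We have $-g'(x)=\exp\int_0^x\kappa(\gamma_{\rm a}e^v,\mu_0)\,dv$. By (10) and $\ell\le\eta^2$,

$$g(x)=-x-\tfrac12\kappa_0x^2+O(\eta^2\kappa_0x^2).$$

Also, $x_j=(\mathbf W\mathbf y-\mathbf y)_j+O(Y^2)$. The sum of the $x_j$ needs a finer estimate, which follows by pairing terms through $\mathbf J$:

$$\begin{aligned}-\sum_jx_j&=\sum_j\big[\ln(1-(\mathbf W\mathbf y)_j)-\ln(1-(\mathbf J\mathbf y)_j)\big]\\&=(1-b_0)\mathbf1^T\mathbf y+\tfrac12\big(\|\mathbf y\|^2-\|\mathbf W\mathbf y\|^2\big)+O(n\kappa_0Y^3).\end{aligned}$$

Indeed, $\ln(1-v)+v+v^2/2$ has derivative $O(v^2)$, and the two arguments in each bracket differ by $O(\kappa_0Y)$.

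Collecting terms, and using $Y\le\eta^2$ and $1/M\le\eta^2\kappa_0$, we obtain

$$c(\mathbf y)=c(\mathbf0)+\frac{w_0}KF(\mathbf y)+O\Big(\frac{\eta^2\kappa_0\tau_0^2}M\Big),\tag{21}$$

where

$$F(\mathbf y)=\tfrac12\mathbf y^T\mathbf H\mathbf y-\tau_0(1-b_0)\mathbf1^T\mathbf y,\qquad\mathbf H=(1+\kappa_0)(\mathbf I-\mathbf W)(a\mathbf I+\mathbf W).$$

*Step 2: Minimization of $F$.* Let $\mathbf u=\mathbf y_++\mathbf y_-$ and $\mathbf v=\mathbf y_+-\mathbf y_-$. The constraint $\mathbf y\ge0$ becomes $|v_i|\le u_i$. In these coordinates $\mathbf W$ is block diagonal, with blocks $\pm\tilde a\mathbf I+\eta'\mathbf A$. In spectral norm, the corresponding blocks of $\mathbf H$ satisfy

$$\mathbf H_+=4a\kappa_0\mathbf I+O(\eta\kappa_0),\qquad\mathbf H_-=2\eta'\mathbf A+O(\eta^2\kappa_0).$$

Moreover, $\mathbf H_+\mathbf1=(1+\kappa_0)(1-b_0)(a+b_0)\mathbf1$. Put

$$u_0=\frac{2\tau_0}{(1+\kappa_0)(a+b_0)}\in[\tau_0/2,\,C_0\tau_0],\qquad\mathbf f=\mathbf u-u_0\mathbf1.$$

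Completing the square gives

$$F=-\tfrac12n\tau_0(1-b_0)u_0+\tfrac14\big(\mathbf f^T\mathbf H_+\mathbf f+\mathbf v^T\mathbf H_-\mathbf v\big).$$

Let $\hat{\mathbf v}$ be $\mathbf v$ clipped to $[-u_0,u_0]^n$. Then $\|\mathbf v-\hat{\mathbf v}\|\le\|\mathbf f\|$, and so

$$\begin{aligned}\mathbf f^T\mathbf H_+\mathbf f+\mathbf v^T\mathbf H_-\mathbf v&\ge\hat{\mathbf v}^T\mathbf H_-\hat{\mathbf v}+\Omega(\kappa_0)\|\mathbf f\|^2-O(\eta\kappa_0)\big(u_0\sqrt n\,\|\mathbf f\|+\|\mathbf f\|^2\big)\\&\ge2\eta'u_0^2n\big(1-2\,{\rm mc}(G)\big)-O(n\eta^2\kappa_0u_0^2).\end{aligned}$$

The last step uses (20) and minimizes over $\|\mathbf f\|$. The bound is attained, up to the same error, by $\mathbf f=\mathbf0$ and a maximum cut $\mathbf v\in\{\pm u_0\}^n$. That point has $Y=u_0\le C_0\tau_0$.

*Step 3: The gap.* Substituting in (21), with $K=2nM$, yields

$$\min c=c_*-\frac{w_0\eta'u_0^2}{2M}\big({\rm mc}(G)+O(\eta)\big),$$

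where $c_*$ depends neither on $G$ nor on $n$. For small $\eta_0$, the cases ${\rm mc}(G)\le f_0$ and ${\rm mc}(G)\ge f_1$ thus give optimal values on opposite sides of a fixed rational number, each at distance $\Omega(\eta\kappa_0\ell^2/M)$ from it. Since $\min c\le c(\mathbf0)=O(1/s(\gamma_{\rm p}))$, an approximation within the stated factor distinguishes the two cases. ∎

## REFERENCES

[1] A. Zappone, L. Sanguinetti, and M. Debbah, "Energy-delay efficient power control in wireless networks," arXiv:1711.00962, 2017.

[2] A. Zappone, L. Sanguinetti, G. Bacci, E. Jorswieck, and M. Debbah, "Energy-efficient power control: A look at 5G wireless technologies," *IEEE Trans. Signal Process.*, 2016.

[3] A. Zappone, E. Björnson, L. Sanguinetti, and E. Jorswieck, "Globally optimal energy-efficient power control and receiver design in wireless networks," *IEEE Trans. Signal Process.*, 2017.

[4] B. Matthiesen, A. Zappone, K.-L. Besser, E. A. Jorswieck, and M. Debbah, "A globally optimal energy-efficient power control framework and its efficient implementation in wireless interference networks," *IEEE Trans. Signal Process.*, 2020.

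[5] M. Chiang, C. W. Tan, D. P. Palomar, D. O'Neill, and D. Julian, "Power control by geometric programming," *IEEE Trans. Wireless Commun.*, 2007.

[6] H. Boche, S. Naik, and T. Alpcan, "Characterization of convex and concave resource allocation problems in interference coupled wireless systems," *IEEE Trans. Signal Process.*, 2011.

[7] C. T. K. Ng, M. Médard, and A. Ozdaglar, "Completion time minimization and robust power control in wireless packet networks," arXiv:0812.3447, 2008.

[8] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, 2008.

[9] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, "The complexity of computing KKT solutions of quadratic programs," in *Proc. STOC*, 2024; arXiv:2311.13738.

[10] K. Shen and W. Yu, "Fractional programming for communication systems—Part I: Power control and beamforming," *IEEE Trans. Signal Process.*, 2018.

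[11] P. Berman and M. Karpinski, "On some tighter inapproximability results," in *Proc. ICALP*, 1999.

[12] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
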